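\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\CSI}{\mathcal{C}_{\mathrm{SI}}}
\DeclareMathOperator{\vol}{vol}

\title{A short proof that shift-invariant multidimensional distributions\\
can be learned in the presence of noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De, Long and Servedio showed that shift-invariant densities over $\R^d$ with a
known tail bound can be learned efficiently in total variation distance, even
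under Huber contamination. Their proof combines Fourier analysis, a reduction
to bounded support, and hypothesis selection. We prove their theorem from first
principles in about a page, using none of these tools. The algorithm is the
classical one that replaces each sample by the uniform distribution on a small
ball around it. The bounds also improve. If $c$ is the shift-invariance constant
and all but $\eps$ of the mass lies in a ball of radius $R$, then
$\lceil((cR/\eps)^d+\ln(1/\delta))/\eps^2\rceil$ samples give error $O(\eps)$
with probability $1-\delta$, in time linear in the size of the sample. We also
give a short derivation of their application to log-concave densities.
\end{abstract}

\section{Introduction}

A density estimation algorithm sees independent samples from an unknown
distribution over $\R^d$ and tries to produce a density that is close to it in
total variation distance. Finite sample guarantees require some assumption on
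the target, and smoothness is the traditional choice \cite{DG85,DL01}. De, Long
and Servedio \cite{DLS} worked with a form of smoothness that permits jumps, and
gave an efficient noise-tolerant algorithm under this assumption. The purpose of
this paper is to give a simpler proof of their result.

\medskip
\noindent{\bf The densities.}
The class $\CSI(c,d,g)$ is cut out by two conditions. The first is
\emph{shift-invariance}: translating the density by a vector $u$ moves it by at
most $c\|u\|$ in $L_1$. The second is a \emph{tail bound}: at most $g(t)$ of the
mass is farther than $t$ from the mean. The mean is unknown and may lie
anywhere. Formal definitions are in Section~\ref{sec:prelims}.

\medskip
\noindent{\bf The learning model.}
The algorithm knows the class, an error parameter $\eps$ and a confidence
parameter $\delta$. Its samples come from an \emph{$\eps$-corruption}
$f'=(1-\eps)f+\eps f_{\mathrm{noise}}$, where $f$ is in the class and
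$f_{\mathrm{noise}}$ is an arbitrary density. This is Huber's contamination
model. The output should be a description of a density within distance
$O(\eps)$ of $f'$. Operations on real numbers have unit cost.

\subsection{Results}

Write $R=g^{-1}(\eps)=\inf\{t:g(t)\le\eps\}$ and
$I_g=\int_0^\infty g(\sqrt z)\,dz$. The main theorem of \cite{DLS} (Theorem~29,
in Section~5 of the arXiv version) assumes $c\ge1$ and $g^{-1}(1/2)\ge1/10$. It
says that error $O(\eps)$ can be achieved with probability $1-O(\delta)$, with
sample complexity ($k=1$) and running time ($k=2$)
\begin{equation}\label{eq:dls}
O_{c,d}\left(e^{O(I_g)}\left(\frac{R^{kd}}{\eps^{kd+2}}\,
\log^{2kd}\Big(\frac R\eps\Big)\log\Big(\frac{R}{\eps\delta}\Big)+I_g\right)
\log\frac1\delta\right).
\end{equation}
As usual, $\eps,\delta\le1/2$ and logarithmic factors are read as being at least
$1$. We prove the following.

\begin{theorem}\label{thm:main}
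Let $f\in\CSI(c,d,g)$, let $\eps,\delta\in(0,1)$, and put $R=g^{-1}(\eps)$. Draw
\[
n=\left\lceil\frac{(cR/\eps)^d+\ln(1/\delta)}{\eps^2}\right\rceil
\]
independent samples from an arbitrary density $f'$, and let $h$ be the average
of the uniform densities on the $n$ balls of radius $\eps/c$ centered at the
samples. With probability at least $1-\delta$,
\[
\dtv(f,h)\le\dtv(f,f')+4\eps .
\]
In particular, if $f'$ is an $\eps$-corruption of $f$, then
$\int|f'-h|\le12\eps$ with this probability. The hypothesis can be constructed,
and evaluated at any point, in time $O(dn)$.
\end{theorem}

Under the assumptions of \cite{DLS} we have $R/\eps\ge1/5$, so
$dn=O_{c,d}(R^d\eps^{-d-2}\log(1/\delta))$. This is within both bounds in
\eqref{eq:dls}, and hence Theorem~\ref{thm:main} implies their theorem in
full.\footnote{The statement in \cite{DLS} writes the domain of $h$ as
$[-1,1]^d$. This has to be read in their rescaled coordinates, since the class
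is closed under translation. Their algorithm, like ours, returns a function on
$\R^d$.} It also removes the dependence on $I_g$ (which may now be infinite) and
the factors $\log(R/\eps)$, lowers the running time from roughly quadratic to
linear, and allows any perturbation of $f$ that is small in total variation
distance.

\medskip
\noindent{\bf Application: log-concave densities.}
The principal application in \cite{DLS} (Theorems~1 and~30 there) follows as
well, again with better bounds.

\begin{theorem}\label{thm:lc}
Let $\eps,\delta\in(0,1/2]$, and let $f'$ be an $\eps$-corruption of an unknown
log-concave density over $\R^d$. From
\[
N=O_d\left(\frac{\log^d(1/\eps)}{\eps^{d+2}}+\frac{\log(1/\delta)}{\eps^2}\right)
\]
samples of $f'$ one can compute, in time $O_d(N+\log^2(1/\delta))$, a density
$h$ that satisfies $\dtv(f',h)\le8\eps$ with probability at least $1-\delta$.
\end{theorem}

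We do not revisit the separate lower bound proved in \cite{DLS}.

\subsection{Our approach}

The algorithm of \cite{DLS} estimates the Fourier series of a mollified density,
so it needs a bounded domain. To find one it estimates the mean, conditions on a
ball and rescales, and one must check that shift-invariance survives. Noise can
spoil the estimate of the mean, so the procedure is repeated
$e^{O(I_g)}\log(1/\delta)$ times. The resulting candidates are then normalized,
equipped with sampling and evaluation oracles, and passed to a hypothesis
selection routine.

All of this can be avoided, because \emph{the ball is needed only in the
analysis}. If $h$ is a probability density, then its distance from $f$ is
$\int(f-h)_+$, the amount by which it falls short of $f$. Outside the ball of
radius $R$ about the true mean, the shortfall is at most $\eps$, whatever $h$
and the noise do there. Inside the ball, shift-invariance bounds the bias of
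$h$, and Cauchy--Schwarz bounds its expected fluctuation by
$\sqrt{(cR/\eps)^d/n}$. Finally, one sample changes the error by at most $1/n$,
so a single run succeeds with high probability.

\subsection{Related work}

Every ingredient of our proof is classical. The estimator goes back to
Rosenblatt \cite{Ros56}, and the identity $\dtv(f,h)=\int(f-h)_+$ to Scheff\'e
\cite{Sch47}. Separating bias from variance, discarding a tail and applying
Cauchy--Schwarz are standard steps in the $L_1$ theory of kernel estimates
\cite{DG85,DL01}. The use of bounded differences \cite{McD89} to concentrate the
$L_1$ error is due to Devroye \cite{Dev91}. Our contribution is to observe that
these steps, arranged as above, prove the whole theorem of \cite{DLS}, including
the unknown location, the noise and the running time. A footnote in \cite{DLS}
does consider smoothing without Fourier analysis, but reports a sample bound of
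about $\eps^{-2d}$ for bounded support. Theorem~\ref{thm:main} shows that
smoothing alone achieves $\eps^{-(d+2)}$.

We know of no other published proof of their theorem. The closest analyses
without noise are those of Datta \cite{Dat92}, who gave simple nonasymptotic
$L_1$ bounds for kernel estimates of univariate densities of bounded variation,
and of Holmstr\"om and Klemel\"a \cite{HK92}, who treated multivariate Sobolev
densities. Under contamination, Chen, Gao and Ren \cite{CGR16} found the minimax
rate for H\"older densities on an interval. Uppal, Singh and P\'oczos
\cite{USP20} analyzed wavelet estimators over Besov classes $B^\sigma_{p,q}$
with $\sigma>d/p$ and compactly supported noise. Shift-invariance is a condition
with $\sigma=p=1$, outside that range.

For Theorem~\ref{thm:lc} we keep the plan of \cite{DLS}, including their idea of
proving shift-invariance one line at a time. We replace their covariance
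estimation and hypothesis selection by the resampling algorithm for Rousseeuw's
minimum volume ellipsoid (see \cite{VR09}). The log-concave maximum likelihood
estimator is now also known to be computable in polynomial time \cite{ADSSV19};
we do not use this.

\section{Preliminaries}\label{sec:prelims}

The Euclidean norm is $\|\cdot\|$, the closed ball of radius $r$ about the
origin is $B(r)$, and $a_+=\max\{a,0\}$. The difference of two densities
integrates to zero, so
\[
\dtv(f,h):=\frac12\int|f-h|=\int(f-h)_+ .
\]
If $f'$ is an $\eps$-corruption of $f$, then
$\dtv(f,f')=\eps\,\dtv(f,f_{\mathrm{noise}})\le\eps$.

\subsection{Shift-invariance}

\begin{definition}[\cite{DLS}]
Let $c>0$, and let $g:\R^+\to[0,1]$ be nonincreasing with limit $0$. A density
$f$ over $\R^d$ with mean $\mu$ belongs to $\CSI(c,d,g)$ if
\begin{align}
\int|f(x+u)-f(x)|\,dx&\le c\|u\| &&\text{for all }u\in\R^d,\label{eq:shift}\\
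\Pr_{X\sim f}\big[\|X-\mu\|>t\big]&\le g(t) &&\text{for all }t>0.\label{eq:tail}
\end{align}
\end{definition}

In \cite{DLS} the first condition is written as
$\kappa^{-1}\sup_{0\le\kappa'\le\kappa}\int|f(x+\kappa'v)-f(x)|\,dx\le c$ for
all $\kappa>0$ and all unit vectors $v$. This follows from \eqref{eq:shift}, and
taking $\kappa'=\kappa$ gives the converse.

\subsection{A concentration bound}

We use a weak form of the bounded differences inequality \cite{McD89}, and
include its standard proof.

\begin{lemma}\label{lem:bd}
Let $Z$ be a function of independent random variables $X_1,\dots,X_n$ that
changes by at most $1/n$ when any one of them is changed. Then
$\Pr[Z\ge\E Z+t]\le e^{-nt^2/2}$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $D_i=\E[Z\mid X_{\le i}]-\E[Z\mid X_{<i}]$. Then $\E[D_i\mid X_{<i}]=0$,
and independence gives $|nD_i|\le1$. By convexity, $e^{ty}\le\cosh t+y\sinh t$
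for $|y|\le1$, so $\E[e^{tnD_i}\mid X_{<i}]\le\cosh t\le e^{t^2/2}$. As
$Z-\E Z=\sum_iD_i$, we get $\E\,e^{tn(Z-\E Z)}\le e^{nt^2/2}$. Now apply
Markov's inequality at level $e^{nt^2}$.
\end{proof}

\section{Noise-tolerant learning of $\CSI(c,d,g)$}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=\eps/c$, let $K$ be the uniform density on $B(r)$, and let
$X_1,\dots,X_n$ be the samples. The hypothesis and its expectation are the
densities
\[
h(x)=\frac1n\sum_{i=1}^nK(x-X_i),\qquad
q(x)=\E\,h(x)=\int K(u)f'(x-u)\,du .
\]
Let $S=\mu+B(R)$, where $\mu$ is the mean of $f$. Outside $S$ we have
$(f-h)_+\le f$, and inside $S$ we use $(f-h)_+\le(f-q)_++|q-h|$. Integrating
gives
\begin{equation}\label{eq:split}
\dtv(f,h)\le\int_{\R^d\setminus S}f\;+\;\dtv(f,q)\;+\;\int_S|q-h| .
\end{equation}

\emph{The tail.} Letting $t$ decrease to $R$ in \eqref{eq:tail} shows that the
first term is at most $\eps$.

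\emph{The bias.} For $\|u\|\le r$, the triangle inequality and \eqref{eq:shift}
give
\[
\dtv\big(f,f'(\cdot-u)\big)\le\dtv\big(f,f(\cdot-u)\big)+\dtv(f,f')
\le\eps/2+\dtv(f,f').
\]
Since $q$ is an average of these translates of $f'$, the second term obeys the
same bound.

\emph{The variance.} Since $K^2=K/\vol B(r)$, independence gives
\[
\Var\,h(x)\le\frac{\E\big[K(x-X_1)^2\big]}{n}=\frac{q(x)}{n\vol B(r)} .
\]
By Cauchy--Schwarz and $\int q=1$, the third term therefore satisfies
\[
\E\int_S|q-h|\le\left(\vol S\cdot\int\Var\,h(x)\,dx\right)^{1/2}
\le\left(\frac{(R/r)^d}{n}\right)^{1/2}\le\eps .
\]

\emph{Conclusion.} Adding the three bounds gives
$\E\,\dtv(f,h)\le\dtv(f,f')+5\eps/2$. Changing one sample moves at most $1/n$ of
the mass of $h$, and so changes $\dtv(f,h)$ by at most $1/n$. By
Lemma~\ref{lem:bd} with $t=3\eps/2$,
\[
\Pr\big[\dtv(f,h)>\dtv(f,f')+4\eps\big]\le e^{-9n\eps^2/8}\le\delta .
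\]
If $f'$ is an $\eps$-corruption of $f$, then outside this event
$\dtv(f',h)\le2\dtv(f,f')+4\eps\le6\eps$, that is, $\int|f'-h|\le12\eps$.
The algorithm only records $r$ and the samples. To evaluate $h(x)$, count the
samples within distance $r$ of $x$ and divide by $n\vol B(r)$. Both tasks take
time $O(dn)$.
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

\begin{remark}
If faster evaluation is wanted, the same proof applies to the histogram $h$ on a
grid of cubes of side $s=\eps/(2^d\sqrt d\,c)$. Let $P$ replace a function by
its average on each cube. Then $q=Pf'$ and $\Var\,h(x)\le q(x)/(ns^d)$. The map
$P$ does not increase $\dtv$, and
\[
\int|f-Pf|\le s^{-d}\int_{[-s,s]^d}\int|f(x)-f(x+u)|\,dx\,du\le\eps ,
\]
so the bias bound is unchanged. Hence the error guarantee holds with $(2R/s)^d$
in place of $(cR/\eps)^d$ in the definition of $n$. After sorting the occupied
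cubes in time $O_d(n\log n)$, one can evaluate $h$ in time $O_d(\log n)$.
\end{remark}

\section{Learning multivariate log-concave densities}\label{sec:lc}

A density is \emph{log-concave} if its logarithm is concave and upper
semicontinuous (the value $-\infty$ is allowed). Such a density has a mean $\mu$
and a nonsingular covariance matrix $\Sigma$, and it is \emph{isotropic} if
$\mu=0$ and $\Sigma=I$. We first place the isotropic densities in a class
$\CSI(c,d,g)$, and then show how to find nearly isotropic coordinates from noisy
samples. We quote one standard fact.

\begin{fact}[{\cite[Theorem~5(a) of the arXiv version]{KS16}}]\label{fact:env}
For each $d$ there are $a,b>0$ such that every isotropic log-concave density $f$
over $\R^d$ satisfies $f(x)\le be^{-a\|x\|}$ for all $x$.
\end{fact}

A \emph{slab of width $w$} is the region between two parallel hyperplanes at
distance $w$.

\begin{lemma}\label{lem:iso}
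There are a constant $M$ and a tail bound $g_d$, depending only on $d$, with
$g_d^{-1}(\eps)=O_d(\log(1/\eps))$ for $\eps\le1/2$, such that every isotropic
log-concave $f$ belongs to $\CSI(2M,d,g_d)$ and gives mass at most $Mw$ to each
slab of width $w$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:env}, the mass outside $B(t)$ is at most
$g_d(t):=\min\{1,\,e^{-at/2}\int be^{-a\|x\|/2}dx\}$. Put
$M=\int_{\R^{d-1}}be^{-a\|y\|}dy$, with $M=b$ if $d=1$. Fix a unit vector $v$,
and for $y\perp v$ let $\ell_y(t)=f(y+tv)$. Then
$\int_{v^\perp}\sup\ell_y\,dy\le M$, which gives the claim about slabs. Each
level set $\{\ell_y>s\}$ is an interval, so it differs from its translate by
$\kappa>0$ in a set of length at most $2\kappa$. Integrating over
$0<s<\sup\ell_y$ gives
$\int|\ell_y(t+\kappa)-\ell_y(t)|\,dt\le2\kappa\sup\ell_y$. Integrating over $y$
gives \eqref{eq:shift} with $c=2M$.
\end{proof}

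\begin{lemma}\label{lem:rescale}
Let $f$ be log-concave with covariance $\Sigma$, let $f'$ be an
$\eps$-corruption of $f$ with $\eps\le1/8$, and let $\delta\le1/2$. Using
$O_d(\log(1/\delta))$ samples of $f'$ and time $O_d(\log^2(1/\delta))$, one can
find a matrix $A$ such that, with probability at least $1-\delta$, all singular
values of $\Sigma^{-1/2}A$ lie in $[1/L,L]$. Here $L$ depends only on $d$.
\end{lemma}

\begin{proof}
\emph{The algorithm.} Draw $m$ tuples $(y_0,\dots,y_d)$ of samples, and $m$
further test points. For each tuple, the matrix $Y$ with columns
$y_1-y_0,\dots,y_d-y_0$ is almost surely invertible. Its \emph{candidate} is the
ellipsoid $y_0+tYB(1)$ with the least $t$ that covers at least half of the test
points. Output $A=tY$ for a candidate of least volume. Each $t$ is a median of
the numbers $\|Y^{-1}(z-y_0)\|$ over test points $z$, so the time is $O_d(m^2)$.

\emph{Three likely events.} Applying $x\mapsto\Sigma^{-1/2}(x-\mu)$ to the
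samples replaces $A$ by $\Sigma^{-1/2}A$, so we may assume that $f$ is
isotropic. Let $\rho=2\sqrt d$. By Markov's inequality, $B(\rho)$ has $f$-mass
at least $3/4$, and hence $f'$-mass at least $5/8$.
\begin{enumerate}
\item[(i)] \emph{At least half of the test points lie in $B(\rho)$.} By
Lemma~\ref{lem:bd}, this fails with probability at most $e^{-m/128}$.

\item[(ii)] \emph{Every candidate has $f'$-mass at least $1/4$.} Given a tuple,
choose $t_0$ so that $y_0+t_0YB(1)$ has $f'$-mass exactly $1/4$. The candidate
can have smaller mass only if this ellipsoid covers at least half of the test
points. By Lemma~\ref{lem:bd} and a union bound, (ii) fails with probability at
most $me^{-m/32}$.

\item[(iii)] \emph{Some tuple lies in $B(\rho)$ and has $|\det Y|\ge(8M)^{-d}$.}
It suffices that each $y_j$ lies in $B(\rho)$ and, for $j\ge1$, is at distance
at least $1/(8M)$ from the affine span of $y_0,\dots,y_{j-1}$, because
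$|\det Y|$ is the product of these distances. The points that are too close to
the span lie in a slab of $f$-mass at most $1/4$. So, given its predecessors,
each $y_j$ succeeds with probability at least $3/4-1/4-\eps>1/3$. Thus (iii)
fails with probability at most $(1-3^{-d-1})^m$.
\end{enumerate}
For a suitable $m=O_d(\log(1/\delta))$, all three events hold with probability
at least $1-\delta$. Suppose that they do.

\emph{The singular values.} For the tuple in (iii), Cramer's rule bounds the
operator norm $\|Y^{-1}\|$ by $O_d(1)$, and (i) gives $t\le2\rho\|Y^{-1}\|$. Its
candidate thus has volume $O_d(1)$, so $|\det A|=O_d(1)$. Let $\sigma$ be the
least singular value of $A$. The chosen candidate lies in a slab of width
$2\sigma$, and by (ii) its $f$-mass is at least $1/4-\eps\ge1/8$. Hence
$\sigma\ge1/(16M)$, and the largest singular value is at most
$|\det A|/\sigma^{d-1}=O_d(1)$.
\end{proof}

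\begin{proof}[Proof of Theorem~\ref{thm:lc}]
If $\eps>1/8$, any density will do. Otherwise let $f$ be the log-concave density
being corrupted, and compute $A$ by Lemma~\ref{lem:rescale} with failure
probability $\delta/2$. Suppose this succeeds. For $X\sim f$, the vector
$A^{-1}X$ is a translate of $TW$, where $W$ is isotropic and log-concave and
$T=A^{-1}\Sigma^{1/2}$ has $\|T\|,\|T^{-1}\|\le L$. Shifting $TW$ by $u$ amounts
to shifting $W$ by $T^{-1}u$, and $\|TW\|\le L\|W\|$. So by Lemma~\ref{lem:iso}
the density of $A^{-1}X$ belongs to $\CSI(2ML,d,g_d(\cdot/L))$, a class for
which $R=O_d(\log(1/\eps))$.

Applying $A^{-1}$ to fresh samples of $f'$ gives samples from an
$\eps$-corruption of this density. With failure probability $\delta/2$,
Theorem~\ref{thm:main} returns a density $\tilde h$ within total variation
distance $6\eps$ of that corruption, using $N$ samples and time $O(dN)$. Output
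$h(x)=\tilde h(A^{-1}x)/|\det A|$. An invertible change of variables preserves
total variation distance, so $\dtv(f',h)\le6\eps$.
\end{proof}

\end{document}
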